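\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,enumitem,algorithm,algpseudocode,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathfrak{S}}
\newcommand{\DS}{\mathrm{D}\mathfrak{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
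\newcommand{\bG}{\bm{G}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\env}[1]{{}^{#1}g}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof of Proximal Variable Smoothing for Nonlinearly Composite Functions\\ -- Stationarity without Gradient Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Kume and Yamada for proximal variable smoothing. The algorithm minimizes the sum of a smooth function, a convex function, and a Lipschitz weakly convex function of a nonlinear mapping. All four assertions of the theorem, including the stationarity of cluster points and the rate $\mathcal{O}(\epsilon^{-3})$, are obtained with the original hypotheses and constants. The proof rests on two observations: (i) the Moreau envelope plus a multiple of its index is nondecreasing in the index; (ii) when the optimality inequalities of the two proximity operators are added, the gradient of the envelope multiplies only a linearization error, so it can be eliminated before any limit is taken. As a result, the proof needs no gradient consistency, outer limits, set-valued stationarity measure, subdifferential calculus, or compactness argument.
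\end{abstract}

\begin{IEEEkeywords}
Variable smoothing, Moreau envelope, weak convexity, composite optimization, iteration complexity
\end{IEEEkeywords}

\section{Introduction}

Robust losses and sparsity-promoting penalties are nonsmooth and often nonconvex. In tasks such as phase retrieval and MIMO detection, they act on a nonlinear function of the unknown signal. The following model, studied by Kume and Yamada~\cite{KY}, covers these situations.

\begin{problem}\label{prob}
Minimize $F+\phi$ over $\X$ with $F\coloneqq h+g\circ\Sm$, where $\X$ and $\Z$ are Euclidean spaces and
\begin{enumerate}[label=(\roman*)]
\item $\phi:\X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
\item $h:\X\to\R$ and $\Sm:\X\to\Z$ are of class $C^1$, and $\nabla h$ and $\DS$ are Lipschitz on $\dom\phi$ with constants $L_{\nabla h}$ and $L_{\DS}$;
\item $g:\Z\to\R$ is $L_g$-Lipschitz and $\eta$-weakly convex for some $L_g,\eta>0$;
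\item $\inf(F+\phi)>-\infty$.
\end{enumerate}
\end{problem}

For such problems, \emph{proximal linear methods}, e.g.,~\cite{DP}, solve a subproblem at each iteration. \emph{Variable smoothing} takes just one proximal gradient step, with $g$ replaced by its Moreau envelope $\env{\mu_n}$, and lets $\mu_n$ decrease to zero. For weakly convex $g$, it was analyzed by B\"ohm and Wright~\cite{BW} when $\Sm$ is linear and $\phi\equiv0$, and by Liu and Xia~\cite{LX} when $\Sm$ is linear and surjective. For Problem~\ref{prob} itself, \cite[Thm.~III.8]{KY} shows that the cluster points of a specified subsequence are stationary and gives an explicit $\mathcal{O}(\epsilon^{-3})$ iteration bound.

The main obstacle to stationarity is that the multipliers $\bd_n\coloneqq\nabla\env{\mu_n}(\Sm(\bx_n))$ need not converge when the points $\bx_n$ do. The proof in~\cite{KY} locates all cluster points of the smoothed gradients by a \emph{gradient consistency} theorem~\cite[Thm.~4.4]{KY24}. It then carries outer limits through the proximity operator, compares the result with a stationarity measure defined through a set-valued mapping, and identifies the zeros of this measure by subdifferential calculus.

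The contribution of this paper is a proof of the whole theorem in which none of these steps occurs (see Table~\ref{tab}). More precisely, we add the optimality inequalities for the proximity operators of $g$ and $\phi$. In the sum, $\bd_n$ is paired only with a linearization error of $\Sm$, and the bound $\norm{\bd_n}\le L_g$ removes it (Proposition~\ref{prop}). The limit of the remaining scalar inequality verifies the definition of stationarity directly. The quantitative assertions follow from one telescoping sum, for which the required comparison of envelopes takes two lines (Lemma~\ref{lem}). The only result on nonsmooth functions quoted without proof, beyond the existence of proximal points, is the gradient formula for the Moreau envelope. That formula is already needed to state the algorithm.

\begin{table}[t]
\caption{Ingredients of the two proofs of Theorem~\ref{thm}}\label{tab}
\centering\footnotesize
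\begin{tabular}{@{}p{0.35\columnwidth}p{0.34\columnwidth}p{0.2\columnwidth}@{}}
\toprule
Ingredient & Proof in~\cite{KY} & This paper\\
\midrule
Gradient consistency & \cite[Thm.~4.4(a)]{KY24} & not used\\
Outer limits & \cite[App.~C]{KY} & not used\\
Set-valued measure & \cite[Lem.~III.4, Prop.~III.6]{KY} & not used\\
Subdifferential chain and sum rules & \cite[Thm.~10.6, Cor.~10.9]{RW} & not used\\
Sum of two proximal inequalities & -- & Prop.~\ref{prop}\\
Comparison of envelopes & \cite[Lem.~4.1]{KY24} & Lem.~\ref{lem}\\
Standard proximal facts & quoted from~\cite{BW,Beck} & App.~\ref{app:facts}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related works on the analysis of smoothing methods}:
The customary route to stationarity extracts a convergent subsequence of multipliers and identifies its limit as a subgradient; see, e.g.,~\cite[Thm.~5.7]{BH}. Kume and Yamada~\cite{KY26} recently extended their subsequential guarantee to a class of prox-regular $\phi$, again through set-valued analysis. Zhang \emph{et al.}~\cite{ZMPT} obtain complexity bounds and subsequential convergence for a different single-loop method. They do not require weak convexity, but assume that $\DS$ is bounded on $\dom\phi$ and that $\phi$ is continuous on its closed domain. Closest in spirit to Proposition~\ref{prop} is the use of approximate subgradient inequalities by Xu, Li and Pong~\cite{XLP}. Their framework covers variable smoothing with linear $\Sm$ and requires a weakly convex cost, which Problem~\ref{prob} does not provide~\cite[Rem.~II.4]{KY}.

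Several of our ingredients are borrowed. Bounding a multiplier against a linearization error is the usual way to prove the weak convexity of convex composites~\cite[Lem.~4.2]{DP}. Lemma~\ref{lem} is a form of the classical Lipschitz estimate in time for the Hopf--Lax formula~\cite[Sect.~3.3]{Evans}. Adding a multiple of the smoothing parameter to obtain a decreasing quantity is also a known device, e.g.,~\cite{BC}. The telescoping scheme goes back to~\cite{BW}, and our iteration count is a condensed form of the one in~\cite{KY}.

\textbf{Notation}:
We write $\mathbb{N}=\{1,2,\ldots\}$, $\dom J=\{\bx\mid J(\bx)<+\infty\}$, $\DS$ for the derivative of $\Sm$, and $A^*$ for the adjoint of $A$. A function $J$ is $\sigma$-weakly convex if $J+\frac{\sigma}{2}\norm{\cdot}^2$ is convex.

\section{Preliminary on Proximal Tools}

\subsection{Subgradients and Stationarity}

Let $J$ be proper and lower semicontinuous, and let $\xb\in\dom J$. The \emph{Fr\'echet subdifferential} $\partial_{\rm F}J(\xb)$ consists of the vectors $\bv$ with
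\[
J(\bu)\ge J(\xb)+\ip{\bv}{\bu-\xb}+o(\norm{\bu-\xb})\quad(\bu\to\xb).
\]
The \emph{limiting subdifferential} $\partial_{\rm L}J(\xb)$ consists of the limits of vectors $\bv_j\in\partial_{\rm F}J(\bu_j)$ with $\bu_j\to\xb$ and $J(\bu_j)\to J(\xb)$~\cite[Def.~8.3]{RW}. Of $\partial_{\rm L}$ we use only the trivial inclusion $\partial_{\rm F}J\subset\partial_{\rm L}J$. The convex subdifferential of $\phi$ is written $\partial\phi$.

\begin{definition}[Stationarity {\cite[Def.~II.2]{KY}}]
A point $\xb\in\dom\phi$ is \emph{stationary} if $\bm{0}\in\partial_{\rm L}(F+\phi)(\xb)$. It is \emph{$\epsilon$-stationary} if some $\bz\in\Z$ satisfies $\norm{\Sm(\xb)-\bz}\le\epsilon$ and
\begin{equation}\label{eq:eps}
\dist\bigl(\bm{0},\nabla h(\xb)+\DS(\xb)^*[\partial_{\rm L}g(\bz)]+\partial\phi(\xb)\bigr)\le\epsilon.
\end{equation}
\end{definition}

\subsection{Proximal Inequality and Moreau Envelope}

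Let $J$ be proper, lower semicontinuous and $\sigma$-weakly convex with $\sigma\ge0$, and let $t>0$ satisfy $t\sigma<1$. The strongly convex function $J+\frac{1}{2t}\norm{\cdot-\by}^2$ has a unique minimizer $\prox_{tJ}(\by)$. Its minimum value is the \emph{Moreau envelope} ${}^{t}J(\by)\le J(\by)$. For $\mu\in(0,\eta^{-1})$, the envelope $\env{\mu}$ is of class $C^1$ with
\[
\nabla\env{\mu}(\by)=\mu^{-1}\bigl(\by-\prox_{\mu g}(\by)\bigr)
\]
by~\cite[Cor.~3.4]{HLO}. We also put $\env{0}\coloneqq g$.

\begin{fact}[Proximal inequality]\label{fact:prox}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item With $J,\sigma,t$ as above and $\bp\coloneqq\prox_{tJ}(\by)$, every $\bw$ satisfies
\[
J(\bw)\ge J(\bp)+\tfrac1t\ip{\by-\bp}{\bw-\bp}-\tfrac{\sigma}{2}\norm{\bw-\bp}^2.
\]
\item For $\mu\in(0,\eta^{-1})$, $\bz\coloneqq\prox_{\mu g}(\by)$ and $\bd\coloneqq\nabla\env{\mu}(\by)$, we have $\bd\in\partial_{\rm F}g(\bz)$, $\norm{\bd}\le L_g$ and $\norm{\by-\bz}\le\mu L_g$.
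\end{enumerate}
\end{fact}
\begin{proof}
This is standard, e.g.,~\cite[Sect.~3]{BW}; see Appendix~\ref{app:facts}.
\end{proof}

\begin{lemma}[Monotonicity of the shifted envelope]\label{lem}
For every $\by\in\Z$, the function $\mu\mapsto\env{\mu}(\by)+\frac{\mu}{2}L_g^2$ is nondecreasing on $[0,\eta^{-1})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

We keep the smoothness hypothesis of~\cite[Assumption~II.6]{KY}.

\begin{assumption}[Smoothness of the surrogates]\label{ass}
There are $\varpi_1\ge0$ and $\varpi_2>0$ such that $\nabla(h+\env{\mu}\circ\Sm)$ is $(\varpi_1+\varpi_2\mu^{-1})$-Lipschitz on $\dom\phi$ whenever $0<\mu\le(2\eta)^{-1}$.
\end{assumption}

\section{Proximal Variable Smoothing and Its Convergence}

\subsection{Algorithm and Stepsizes}

Let Assumption~\ref{ass} hold. Fix a nonincreasing sequence $(\mu_n)_{n=1}^\infty\subset(0,(2\eta)^{-1}]$ with $\mu_n\to0$ and $\sum_n\mu_n=+\infty$, and put
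\[
F_n\coloneqq h+\env{\mu_n}\circ\Sm,\qquad L_n\coloneqq\varpi_1+\varpi_2\mu_n^{-1}.
\]
At an iterate $\bx_n\in\dom\phi$, the trial point and the \emph{gradient mapping} for a stepsize $\gamma>0$ are
\begin{align*}
\bp_n(\gamma)&\coloneqq\prox_{\gamma\phi}(\bx_n-\gamma\nabla F_n(\bx_n))\in\dom\phi,\\
\bG_n(\gamma)&\coloneqq\gamma^{-1}(\bx_n-\bp_n(\gamma)).
\end{align*}
In the notation of~\cite{KY}, $\norm{\bG_n(\gamma)}=\mathcal{M}_\gamma^{F_n,\phi}(\bx_n)$. Fact~\ref{fact:prox}(a) with $J=\phi$ and $\sigma=0$ says that
\begin{equation}\label{eq:sub}
\bG_n(\gamma)-\nabla F_n(\bx_n)\in\partial\phi(\bp_n(\gamma)).
\end{equation}
For a fixed $c\in(0,1)$, the \emph{Armijo condition} on $\gamma$ is
\begin{equation}\label{eq:armijo}
(F_n+\phi)(\bp_n(\gamma))\le(F_n+\phi)(\bx_n)-c\gamma\norm{\bG_n(\gamma)}^2.
\end{equation}

\begin{algorithm}[t]
\caption{Proximal variable smoothing~\cite[Alg.~1]{KY}}\label{alg}
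\begin{algorithmic}
\Require $\bx_1\in\dom\phi$, $c,\rho\in(0,1)$, $\gamma_{\rm init}>0$
\For{$n=1,2,\ldots$}
\State Choose $\gamma_n$ as in Example~\ref{ex}
\State $\bx_{n+1}\gets\bp_n(\gamma_n)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{fact}[Gradient mapping {\cite[Lem.~10.4, Thm.~10.9]{Beck}}]\label{fact:step}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Condition~\eqref{eq:armijo} holds if $\gamma L_n\le2(1-c)$.
\item The norm $\norm{\bG_n(\gamma)}$ is nonincreasing in $\gamma$.
\end{enumerate}
\end{fact}
\begin{proof}
See Appendix~\ref{app:facts}.
\end{proof}

\begin{example}[Stepsize rules of~\cite{KY}]\label{ex}
One of the following rules is used throughout Algorithm~\ref{alg}.
\begin{enumerate}[label=Case (\Roman*),leftmargin=*,align=left]
\item Diminishing stepsizes: $\gamma_n\coloneqq2(1-c)/L_n$.
\item Backtracking: $\gamma_n$ is the first of $\gamma_{\rm init},\rho\gamma_{\rm init},\rho^2\gamma_{\rm init},\ldots$ that satisfies~\eqref{eq:armijo}.
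\end{enumerate}
By Fact~\ref{fact:step}(a), both rules are well defined and satisfy~\eqref{eq:armijo}. The stepsizes are bounded above by $\gamma_1$ and by $\gamma_{\rm init}$, respectively. Moreover,
\begin{equation}\label{eq:beta}
\gamma_nL_n\ge\beta\coloneqq\min\{\gamma_{\rm init}L_1,\,2\rho(1-c)\}.
\end{equation}
This is clear in Case~(I). In Case~(II), either $\gamma_n=\gamma_{\rm init}$, and we use $L_n\ge L_1$, or $\gamma_n/\rho$ was rejected, and then $\gamma_nL_n/\rho>2(1-c)$.
\end{example}

\subsection{Convergence Analysis via Proximal Inequalities}

The next inequality takes the place of gradient consistency. It contains neither $\nabla F_n$ nor any subgradient, so one can pass to the limit in it term by term.

\begin{proposition}[Multiplier-free minorant]\label{prop}
Let $n\in\mathbb{N}$, $\gamma>0$, $\bp\coloneqq\bp_n(\gamma)$ and $\bz_n\coloneqq\prox_{\mu_ng}(\Sm(\bx_n))$. Then every $\bu\in\X$ satisfies
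\begin{align}
&g(\Sm(\bu))+\phi(\bu)\notag\\
&\quad\ge g(\bz_n)+\phi(\bp)+\ip{\bG_n(\gamma)-\nabla h(\bx_n)}{\bu-\bp}\notag\\
&\qquad-L_g\norm{\Sm(\bu)-\bz_n-\DS(\bx_n)[\bu-\bp]}\notag\\
&\qquad-\tfrac{\eta}{2}\norm{\Sm(\bu)-\bz_n}^2.\label{eq:minorant}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg} {\cite[Thm.~III.8]{KY}}]\label{thm}
For Problem~\ref{prob} under Assumption~\ref{ass}, run Algorithm~\ref{alg} with arbitrary inputs in Case~(I) or Case~(II). With $\beta$ from~\eqref{eq:beta}, put
\begin{gather*}
E\coloneqq(F_1+\phi)(\bx_1)-\inf(F_1+\phi)+\mu_1L_g^2,\\
\chi\coloneqq\frac{E(\varpi_1+\eta\varpi_2)}{c\eta\beta},\qquad
\bar\gamma\coloneqq\sup_{n\in\mathbb{N}}\gamma_n<+\infty.
\end{gather*}
Then $0<\chi<+\infty$, and the following assertions hold.
\begin{enumerate}[label=(\alph*)]
\item For all positive integers $k\le K$,
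\[
\min_{k\le n\le K}\norm{\bG_n(\bar\gamma)}
\le\min_{k\le n\le K}\norm{\bG_n(\gamma_n)}
\le\sqrt{\frac{\chi}{\sum_{n=k}^{K}\mu_n}}.
\]
\item $\liminf_{n\to\infty}\norm{\bG_n(\bar\gamma)}=0$.
\item Put $m(1)\coloneqq1$, and for $l\ge2$ let $m(l)$ be the least $n>m(l-1)$ with $\norm{\bG_n(\bar\gamma)}\le2^{-l}$. All cluster points of $(\bx_{m(l)})_{l=1}^\infty$ are stationary.
\item In Case~(I), let $\mu_n=\tau n^{-1/\alpha}$ with $0<\tau\le(2\eta)^{-1}$ and $\alpha>1$. For each $\epsilon\in(0,1)$, an $\epsilon$-stationary iterate appears within
\[
N\coloneqq\Bigl\lceil\bigl(\Delta+(\tau L_g)^{\alpha-1}+1\bigr)^{\frac{\alpha}{\alpha-1}}
\epsilon^{\min\{\frac{-2\alpha}{\alpha-1},-\alpha\}}\Bigr\rceil
\]
iterations, where $\Delta\coloneqq\chi\tau^{-1}(1-\alpha^{-1})(3-2c)^2$. For $\alpha=3$, this is $\mathcal{O}(\epsilon^{-3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
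\end{proof}

\begin{remark}[A global inequality at cluster points]
Once Assumption~\ref{ass} is granted, the proof does not use the constants $L_{\nabla h}$ and $L_{\DS}$. If we use them to bound the two Taylor remainders in~\eqref{eq:limit} on the convex set $\dom\phi$, then every cluster point $\xb$ in~(c) satisfies, for all $\bu\in\X$,
\begin{multline*}
(F+\phi)(\bu)\ge(F+\phi)(\xb)-\tfrac{\eta}{2}\norm{\Sm(\bu)-\Sm(\xb)}^2\\
-\tfrac12(L_{\nabla h}+L_gL_{\DS})\norm{\bu-\xb}^2.
\end{multline*}
This explicit form of stationarity holds even when $F$ is not weakly convex.
\end{remark}

\section{Conclusion}

We reproved the convergence theorem of~\cite{KY} at full strength from two elementary inequalities. The monotonicity of the shifted envelope gives a summable bound on the gradient mappings, and hence the rate. The sum of two proximal inequalities gives the stationarity of cluster points, with no need to study limits of the smoothed gradients.

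\begin{thebibliography}{99}

\bibitem{KY}
K.~Kume and I.~Yamada, ``A proximal variable smoothing for minimization of nonlinearly composite nonsmooth function -- Finite-max minimization and MIMO applications,'' \emph{arXiv (2506.05974)}, 2025.

\bibitem{DP}
D.~Drusvyatskiy and C.~Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, vol.~178, pp.~503--558, 2019.

\bibitem{BW}
A.~B\"ohm and S.~J. Wright, ``Variable smoothing for weakly convex composite functions,'' \emph{J. Optim. Theory Appl.}, vol.~188, no.~3, pp.~628--649, 2021.

\bibitem{LX}
Y.~Liu and F.~Xia, ``Proximal variable smoothing method for three-composite nonconvex nonsmooth minimization with a linear operator,'' \emph{Numer. Algorithms}, vol.~96, no.~1, pp.~237--266, 2024.

\bibitem{KY24}
K.~Kume and I.~Yamada, ``A variable smoothing for weakly convex composite minimization with manifold constraint via parametrization,'' \emph{arXiv (2412.04225v4)}, 2024.

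\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{Beck}
A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BH}
J.~V. Burke and T.~Hoheisel, ``Epi-convergent smoothing with applications to convex composite functions,'' \emph{arXiv (1208.6591)}, 2012.

\bibitem{KY26}
K.~Kume and I.~Yamada, ``Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms,'' \emph{arXiv (2609.03950)}, 2026.

\bibitem{ZMPT}
H.~Zhang, N.~Marumo, T.~K. Pong, and A.~Takeda, ``Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond,'' \emph{arXiv (2512.24059)}, 2025.

\bibitem{XLP}
J.~Xu, G.~Li, and T.~K. Pong, ``Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods,'' \emph{arXiv (2610.26263)}, 2026.

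\bibitem{Evans}
L.~C. Evans, \emph{Partial Differential Equations}, 2nd~ed. American Mathematical Society, 2010.

\bibitem{BC}
W.~Bian and X.~Chen, ``A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty,'' \emph{SIAM J. Numer. Anal.}, vol.~58, no.~1, pp.~858--883, 2020.

\bibitem{HLO}
T.~Hoheisel, M.~Laborde, and A.~Oberman, ``A regularization interpretation of the proximal point method for weakly convex functions,'' \emph{J. Dyn. Games}, vol.~7, no.~1, pp.~79--96, 2020.

\end{thebibliography}

\appendices

\section{Proofs of Facts~\ref{fact:prox} and~\ref{fact:step}}\label{app:facts}

These standard arguments are included for completeness.

\emph{Fact~\ref{fact:prox}.}
(a) Let $\bw\in\dom J$ and $s\in(0,1)$. The minimality of $\bp$ and the weak convexity of $J$ give, respectively,
\begin{align*}
&\tfrac1t\ip{\by-\bp}{\bw-\bp}-\tfrac{s}{2t}\norm{\bw-\bp}^2\\
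&\quad\le s^{-1}\bigl(J(\bp+s(\bw-\bp))-J(\bp)\bigr)\\
&\quad\le J(\bw)-J(\bp)+\tfrac{\sigma}{2}\norm{\bw-\bp}^2.
\end{align*}
Let $s\searrow0$.

(b) Since $\by-\bz=\mu\bd$, part~(a) gives $\bd\in\partial_{\rm F}g(\bz)$. At $\bw=\bz+s\bd$ it also gives $(1-\frac{\eta s}{2})\norm{\bd}^2\le L_g\norm{\bd}$. Let $s\searrow0$. \hfill$\square$

\emph{Fact~\ref{fact:step}.}
Write $\bp\coloneqq\bp_n(\gamma)$, $\bG\coloneqq\bG_n(\gamma)$ and $\bv\coloneqq\nabla F_n(\bx_n)$.

(a) Assumption~\ref{ass} on the segment $[\bx_n,\bp]\subset\dom\phi$, and the inclusion~\eqref{eq:sub}, give
\begin{align*}
F_n(\bp)&\le F_n(\bx_n)-\gamma\ip{\bv}{\bG}+\tfrac12L_n\gamma^2\norm{\bG}^2,\\
\phi(\bp)&\le\phi(\bx_n)-\gamma\ip{\bG-\bv}{\bG}.
\end{align*}
Their sum implies~\eqref{eq:armijo} when $1-\gamma L_n/2\ge c$.

(b) Let $\gamma'>\gamma$ and $\bG'\coloneqq\bG_n(\gamma')$. By~\eqref{eq:sub} and the monotonicity of $\partial\phi$,
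\[
0\le\ip{\bG-\bG'}{\gamma'\bG'-\gamma\bG}\le(\gamma'-\gamma)\ip{\bG-\bG'}{\bG'},
\]
where the last two expressions differ by $\gamma\norm{\bG-\bG'}^2$. Hence $\norm{\bG'}^2\le\ip{\bG}{\bG'}\le\norm{\bG}\norm{\bG'}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

Writing the variable of minimization as $\by-\mu\bd$ gives
\[
\env{\mu}(\by)+\tfrac{\mu}{2}L_g^2=\min_{\bd\in\Z}\Bigl(g(\by-\mu\bd)+\tfrac{\mu}{2}\bigl(\norm{\bd}^2+L_g^2\bigr)\Bigr),
\]
which is also true for $\mu=0$. For fixed $\bd$, the first summand is $L_g\norm{\bd}$-Lipschitz in $\mu$, and the second has slope $\frac12(\norm{\bd}^2+L_g^2)\ge L_g\norm{\bd}$. Thus the right side is a minimum of nondecreasing functions of $\mu$. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Put $\bd\coloneqq\nabla\env{\mu_n}(\Sm(\bx_n))$, so that $\nabla F_n(\bx_n)=\nabla h(\bx_n)+\DS(\bx_n)^*[\bd]$. Fact~\ref{fact:prox}(a) for $g$, and the inclusion~\eqref{eq:sub}, read
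\begin{align*}
g(\Sm(\bu))&\ge g(\bz_n)-\tfrac{\eta}{2}\norm{\Sm(\bu)-\bz_n}^2\\
&\qquad+\ip{\bd}{\Sm(\bu)-\bz_n},\\
\phi(\bu)&\ge\phi(\bp)+\ip{\bG_n(\gamma)-\nabla h(\bx_n)}{\bu-\bp}\\
&\qquad-\ip{\bd}{\DS(\bx_n)[\bu-\bp]}.
\end{align*}
Add them, combine the two terms containing $\bd$, and use $\norm{\bd}\le L_g$. \hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

(a) and (b)
By Lemma~\ref{lem}, $F_n\le F\le F_n+\frac{\mu_n}{2}L_g^2$. In particular, $E$ and $\chi$ are positive and finite. Put
\[
r_n\coloneqq\norm{\bG_n(\gamma_n)},\qquad V_n\coloneqq(F_n+\phi)(\bx_n)+\tfrac{\mu_n}{2}L_g^2,
\]
so that $V_n\ge\inf(F+\phi)\ge\inf(F_1+\phi)$. Lemma~\ref{lem} and~\eqref{eq:armijo} give
\[
V_{n+1}\le(F_n+\phi)(\bx_{n+1})+\tfrac{\mu_n}{2}L_g^2\le V_n-c\gamma_nr_n^2,
\]
and hence $c\sum_n\gamma_nr_n^2\le E$. By~\eqref{eq:beta}, $\beta\mu_n\le\gamma_n\mu_nL_n\le\gamma_n(\varpi_1/\eta+\varpi_2)$. Therefore
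\[
\sum_{n=1}^{\infty}\mu_nr_n^2\le\chi.
\]
Since $\norm{\bG_n(\bar\gamma)}\le r_n$ by Fact~\ref{fact:step}(b), this proves~(a). It also proves~(b), because $\sum_n\mu_n=+\infty$.

(c)
By~(b), $m$ is well defined. Let $n$ run through a subsequence of $(m(l))_{l=1}^\infty$ along which $\bx_n\to\xb$. Then $\bG_n(\bar\gamma)\to\bm{0}$, so $\bp_n(\bar\gamma)\to\xb$. Also $\bz_n\to\Sm(\xb)$ by Fact~\ref{fact:prox}(b). Fix $\bu$ and take the lower limit in~\eqref{eq:minorant} with $\gamma=\bar\gamma$, using the lower semicontinuity of $\phi$ and the continuity of all other terms. After adding $h(\bu)$ to both sides, we obtain
\begin{align}
(F+\phi)(\bu)&\ge(F+\phi)(\xb)\notag\\
&\quad+\bigl(h(\bu)-h(\xb)-\ip{\nabla h(\xb)}{\bu-\xb}\bigr)\notag\\
&\quad-L_g\norm{\Sm(\bu)-\Sm(\xb)-\DS(\xb)[\bu-\xb]}\notag\\
&\quad-\tfrac{\eta}{2}\norm{\Sm(\bu)-\Sm(\xb)}^2.\label{eq:limit}
\end{align}
The choice $\bu=\bx_1$ shows that $\xb\in\dom\phi$. Each of the last three lines is $o(\norm{\bu-\xb})$ as $\bu\to\xb$, since $h$ and $\Sm$ are differentiable. Thus $\bm{0}\in\partial_{\rm F}(F+\phi)(\xb)\subset\partial_{\rm L}(F+\phi)(\xb)$.

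(d)
Put $\theta\coloneqq1-\alpha^{-1}\in(0,1)$ and $k\coloneqq\lceil(\tau L_g/\epsilon)^\alpha\rceil$. Since $\epsilon<1$ and $t\mapsto t^\theta$ is subadditive,
\[
N^\theta\ge\Delta\epsilon^{-2}+(\tau L_g/\epsilon)^{\alpha-1}+1\ge\Delta\epsilon^{-2}+k^\theta.
\]
Hence $N>k$ and
\[
\sum_{n=k}^{N-1}\mu_n\ge\tau\int_k^Nt^{\theta-1}\,dt\ge\frac{\tau\Delta}{\theta\epsilon^2}=\frac{(3-2c)^2\chi}{\epsilon^2}.
\]
By~(a), some $n$ with $k\le n<N$ satisfies $(3-2c)r_n\le\epsilon$. Take $\xb\coloneqq\bx_{n+1}$ and $\bz\coloneqq\prox_{\mu_ng}(\Sm(\xb))$. Fact~\ref{fact:prox}(b) and $n\ge k$ give $\norm{\Sm(\xb)-\bz}\le\mu_nL_g\le\epsilon$. By Fact~\ref{fact:prox}(b) and~\eqref{eq:sub}, the set in~\eqref{eq:eps} contains
\[
\nabla F_n(\bx_{n+1})+\bigl(\bG_n(\gamma_n)-\nabla F_n(\bx_n)\bigr),
\]
whose norm is at most $(1+\gamma_nL_n)r_n=(3-2c)r_n\le\epsilon$. So $\bx_{n+1}$ is $\epsilon$-stationary, and $n+1\le N$. \hfill$\square$

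\end{document}
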